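\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cH}{\mathcal H}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cU}{\mathcal U}
\newcommand{\EE}{\mathbb E}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\s}{\mathfrak s}
\newcommand{\nn}{\mathbf n}
\newcommand{\hs}{h^{*}}
\newcommand{\DIS}{\mathrm{DIS}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}

\title{A Free-Lunch Threshold for Active Multitask Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that many classification tasks share an optimal classifier, but only some of them are informative about a target task. Hanneke and Kpotufe showed that, at every Bernstein noise exponent $\beta<1$, a learner who is not told which tasks are relevant cannot in general match one who is. Their learner receives random labeled points. We ask what happens when it gets the same number of labels from each task, possibly just one, but knows the marginals and chooses the points to be labeled. The informed learner may choose its points too, so the benchmark rises.

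The answer changes at $\beta=1/2$. The following holds for every VC class under Tsybakov's noise condition, and for classes of finite star number under the Bernstein class condition alone.
\begin{itemize}
\item For $\beta\ge 1/2$ the no-free-lunch theorem fails. If $K$ equally relevant tasks are hidden among many others, a procedure with no knowledge of noise or relevance matches the informed active learner up to logarithmic factors. For finite star number, the number of irrelevant tasks does not enter the bound at all.
\item For $\beta<1/2$ the theorem survives, and we determine the price. The label budgets of well-hidden tasks add up in the $\ell_{1/(2\beta)}$ norm instead of the $\ell_1$ norm. Thus $K$ hidden tasks are worth $K^{2\beta}$ known ones.
\end{itemize}
\end{abstract}

\section{Introduction}

A learner who lacks labels for a target distribution $\D$ can often obtain a few from each of many sources $P_1,\dots,P_N$, such as hospitals, devices or annotators. Hanneke and Kpotufe \cite{HK22} studied this problem when one classifier $\hs$ is optimal for all tasks. No source is then misleading, although many may be uninformative. Suppose that each source supplies $n$ labels, and that $K$ sources are as informative as the target itself. A learner who knows which ones they are attains excess risk about $(nK)^{-1/(2-\beta)}$, where $\beta$ is the Bernstein noise exponent. By the no-free-lunch theorem of \cite{HK22}, if $\beta<1$ and $n<2/\beta-1$, a learner who does not know can be held to constant excess risk, however large $K$ is.

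In this model a source both limits the number of labels and picks at random the points that receive them. The first restriction reflects the cost of labeling. The second can often be lifted, because sources tend to hold plenty of unlabeled data. This suggests a question.
\begin{quote}
\emph{Does the no-free-lunch theorem survive if each source supplies the same number of labels as before, but the learner chooses the points?}
\end{quote}
One might expect that it does. Choosing the points makes the informed learner faster, while a source that answers a single query still cannot be evaluated. In fact the theorem survives exactly when $\beta<1/2$. The table gives the optimal rates, up to logarithms, for threshold classifiers with one label per source and many irrelevant sources. Its last two entries on the right are the ones determined here.

\begin{center}
\renewcommand{\arraystretch}{1.25}
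\begin{tabular}{l|c|c}
 & relevant sources known & relevant sources unknown\\ \hline
random points \cite{HK22} & $K^{-1/(2-\beta)}$ & $1$\\
random points, marginals known & $K^{-1/(2-\beta)}$ & $K^{-\beta}$\\
chosen points, marginals known & $K^{-1/(2-2\beta)}$ & $K^{-\min\{1,2\beta\}/(2-2\beta)}$
\end{tabular}
\end{center}

More generally, we show the following.
\begin{itemize}
\item \emph{Adaptation is free for $\beta\ge1/2$.} For classes of finite star number, one procedure attains the oracle rate for all budgets and all transfer exponents $\rho_t\ge1$, with no dependence on the irrelevant sources (Theorem~\ref{thm:star}). Under Tsybakov's condition, a second procedure extends the threshold to every VC class (Theorems~\ref{thm:threshold} and~\ref{thm:design}).
\item \emph{Adaptation has a polynomial cost for $\beta<1/2$.} We find the minimax rate for all budgets and exponents, and for every number of sources among which each relevant one is hidden (Theorem~\ref{thm:minimax}). The same procedures attain it.
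\item \emph{The hypotheses are needed.} Adaptation is impossible at every $\beta<1$ if the learner knows the marginals but cannot choose points. The same can happen with chosen points if neither finite star number nor Tsybakov's condition is assumed (Theorem~\ref{thm:limits}).
\end{itemize}

Here is the intuition for the threshold. Let a wrong classifier have excess risk $e$ on a relevant source. To hide this source among $M$ look-alikes, an adversary gives them excess risk $e/M$. The noise condition then forces their labels to lean toward $\hs$, by about $(e/M)^{1-\beta}$, where the two classifiers disagree. A random label from a look-alike carries information $(e/M)^{2-\beta}$, and a well-placed one carries $(e/M)^{2-2\beta}$. Hiding therefore multiplies the information in the group by $M^{\beta-1}$ in the first case and by $M^{2\beta-1}$ in the second. For $\beta\ge1/2$, the look-alikes reveal at least as much as they conceal.

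\subsection*{Background and Related Work}

Transfer exponents were introduced in \cite{HK19}, and the multisource model in \cite{HK22}. The latter shows that adaptation is possible if $\beta=1$ or if the sources come ranked. Hanneke and Xu \cite{HX26} extended the impossibility result to arbitrarily large $n$. Chakraborty and Maity \cite{CM26} study the cost of adaptation in multisource parameter estimation. These impossibility results concern passively sampled data.

For a single task, Hanneke and Yang \cite{HY15} determined the minimax rate of active learning under Tsybakov noise. Up to logarithms it is $n^{-1/(2-2\beta)}$, except that it is $1/n$ when $\beta>1/2$ and the star number is infinite. Thus $\beta=1/2$ is where the rate reaches $1/n$. If labels could be moved freely between sources, one could apply their result to the average distribution, a reduction discussed in \cite{ZZ25}. Our budgets forbid this, since the informative queries for the average may all belong to a few sources. The reduction also gives a bound that deteriorates polynomially in $N$ when $\beta<1/2$.

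Active multi-distribution learning \cite{RC23,ZZ25} seeks small error on every distribution, and counts only the total number of labels. In \cite{PL17,CJD22} the learner chooses which tasks to sample. In \cite{ZC15,ABHM17}, labelers of different quality share one marginal. To our knowledge, adaptation to unknown transfer exponents through the choice of points has not been studied.

We use several existing ideas. From \cite{HK22} we take the intersection of confidence sets over aggregations of sources, and the two-point construction with sources in random positions. Confidence sets for individual sources appear in \cite{HX26}. Our first procedure combines disagreement-based elimination \cite{BBL06,Han11} with a halving argument in the spirit of \cite{BHPQ17}. Our second uses importance weighting \cite{BDL09} with query distributions optimized to control variances, as in \cite{HAHLS15,KZJJ21}; see also \cite{Han25}. The main lower bound uses the second moment method \cite{IS03}.

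\paragraph{Paper Outline.} Sections~\ref{sec:basic} and~\ref{sec:setting} define the model, and Section~\ref{sec:overview} states the results. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} develops an elimination step, from which Section~\ref{sec:procedures} builds the two procedures. Section~\ref{sec:limits} treats the weaker settings.

\section{Basic Classification Concepts}\label{sec:basic}

Fix a class $\cH$ of classifiers $\X\to\{\pm1\}$ with $|\cH|\ge3$ and VC dimension $d<\infty$. For a distribution $P$ of $(X,Y)$, let
\[
\E_P(h;h')=P(h(X)\ne Y)-P(h'(X)\ne Y),\qquad \E_P(h)=\E_P(h;\hs),
\]
where $\hs$ minimizes the risk in $\cH$. We also write $P$ for the marginal of $X$. For $V\subseteq\cH$, let $\DIS(V)$ be the set of points at which two members of $V$ disagree. As in \cite{HY15}, all sets and events that arise are assumed measurable. Throughout, $0<\beta<1$.

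\begin{definition}
Let $C_\beta\ge2$. The distribution $P$ satisfies the \textbf{Bernstein class condition} if
\[
P(h\ne\hs)\le C_\beta\,\E_P(h)^\beta\qquad\text{for all }h\in\cH.
\]
It satisfies the \textbf{Tsybakov condition} if $\hs$ is a Bayes classifier and this inequality holds for all measurable $h$.
\end{definition}

Let $g(x)=|\EE[Y\mid X=x]|$. Under the Tsybakov condition, $\E_P(h)=\int_{\{h\ne\hs\}}g\,dP$. Flipping $\hs$ on $\{g\le u\}$ gives the usual margin bound
\begin{equation}\label{eq:margin}
P(g\le u)\le C_\beta^{1/(1-\beta)}u^{\beta/(1-\beta)}.
\end{equation}

\begin{definition}[\cite{HY15}]
The \textbf{star number} $\s$ is the supremum of the $r$ for which there are points $x_1,\dots,x_r$ and $h_0,\dots,h_r\in\cH$ such that, among these points, each $h_i$ with $i\ge1$ differs from $h_0$ exactly at $x_i$.
\end{definition}

Always $\s\ge d$. Thresholds and finite classes have $\s<\infty$, whereas intervals and halfplanes have $\s=\infty$. By \cite[Theorem~10]{HY15}, for every distribution $P$ and all $h_0\in V\subseteq\cH$, a class with $\s<\infty$ satisfies
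\begin{equation}\label{eq:star}
P(\DIS(V))\le\s\,\sup_{h\in V}P(h\ne h_0).
\end{equation}

\section{Active Multitask Setting}\label{sec:setting}

\subsection{Sources, Target and Queries}

There are sources $P_1,\dots,P_N$ and a target $\D$. As in \cite{HK22}, we always assume that they have a common risk minimizer $\hs\in\cH$, and that each satisfies the Bernstein class condition with parameters $(C_\beta,\beta)$. When we impose the Tsybakov condition, we impose it on all of them. Fix $C_\rho\ge2$. Source $t$ has \textbf{transfer exponent} $\rho_t$ if
\[
\E_\D(h)\le C_\rho\,\E_{P_t}(h)^{1/\rho_t}\qquad\text{for all }h\in\cH.
\]
The value $\rho_t=\infty$ imposes nothing.

An \textbf{active learner} knows the marginal of each source, which is an idealization of unlimited unlabeled data. It makes queries $(t,x)$ sequentially, and each is answered by an independent draw from $P_t(Y\mid X=x)$. Source $t$ answers at most $n_t\ge1$ queries. The learner then outputs $\hat h\in\cH$. It has no access to the target, unless $\D$ is listed among the sources.

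\subsection{Multisource Class with Hidden Sources}

Our upper bounds apply to arbitrary collections of sources. To measure the cost of not knowing the relevant ones, we use the following class.

\begin{definition}
Fix budgets $n_{(1)},\dots,n_{(K)}$, exponents $1\le\rho_{(1)}\le\dots\le\rho_{(K)}<\infty$, and an integer $M\ge1$. There are $K$ groups of $M$ sources each. Every source of group $k$ has budget $n_{(k)}$, and at least one of them has transfer exponent $\rho_{(k)}$. Let
\[
\cR(M)=\inf_{\hat h}\ \sup\ \EE\,\E_\D(\hat h),
\]
where the supremum is over all such sources and targets, and the infimum is over active learners that know the groups and all parameters.
\end{definition}

For $M=1$ this is the multisource class of \cite{HK22}, with every exponent known. We call $\cR(1)$ the \textbf{oracle rate}.

\subsection{Additional Notation}

We use three exponents:
\[
\kappa=\frac1{2-2\beta},\qquad q=\max\Big\{1,\frac1{2\beta}\Big\},\qquad a=\frac{1-\beta}\beta .
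\]
Note that $a=2q-1$ for $\beta\le1/2$. Let $\nn=\sum_tn_t$. For a nonempty set $G$ of sources, let $n_G=(n_t)_{t\in G}$, and define its \textbf{effective budget}
\[
m_G=\max\Big\{\|n_G\|_q,\ \|n_G\|_1\big(\|n_G\|_1/\nn\big)^{1-1/q}\Big\}.
\]
For $\beta\ge1/2$ this is just $\sum_{t\in G}n_t$.

We write $\log x=\max\{\ln x,1\}$. The positive constants $c,C$ depend only on $(\beta,C_\beta)$ and may change from line to line. The symbol $\asymp$ hides powers of $\log\nn$ and constants depending on $(\cH,\beta,C_\beta,C_\rho)$.

\section{Results Overview}\label{sec:overview}

\subsection{Minimax Rates}

\begin{theorem}[Minimax rates]\label{thm:minimax}
Suppose that $\s<\infty$, under either noise condition, or that $\beta\le1/2$ and the Tsybakov condition is imposed. Then, for all budgets, exponents and $M$,
\[
\cR(M)\asymp\min_{k\in[K]}m_k^{-\kappa/\rho_{(k)}},\qquad
m_k=\max\bigg\{\Big(\sum_{i\le k}n_{(i)}^q\Big)^{1/q},\ M^{1/q-1}\sum_{i\le k}n_{(i)}\bigg\}.
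\]
If $\s<\infty$, the hidden factors do not depend on $M$.
\end{theorem}

For $\beta\ge1/2$ we have $q=1$, so the rate does not depend on $M$. For $\beta<1/2$, the quantity $m_k$ falls from the $\ell_1$ norm of the budgets at $M=1$ to their $\ell_q$ norm, which it reaches by $M=K$. When the relevant sources are alike, we obtain the rate for every class and every $\beta$.

\begin{theorem}[The threshold]\label{thm:threshold}
Let $\cH$ be any VC class and impose the Tsybakov condition. Let $n_{(k)}=n$ and $\rho_{(k)}=\rho$ for all $k$. Put $\kappa'=\kappa$ if $\s<\infty$, and $\kappa'=\min\{\kappa,1\}$ otherwise. Then
\[
\cR(M)\asymp
\begin{cases}
(nK)^{-\kappa'/\rho}&\text{if }\beta\ge1/2,\\[2pt]
\big(nK/\min\{K,M\}^{1-2\beta}\big)^{-\kappa'/\rho}&\text{if }\beta<1/2.
\end{cases}
\]
\end{theorem}

\begin{remark}[Queries versus a ranking]
Let $n=\rho=1$, $M\ge K$ and $\beta<1/2$. Queries without a ranking give $K^{-\beta/(1-\beta)}$. A ranking without queries gives $K^{-1/(2-\beta)}$ \cite{HK22}. So queries are the more valuable resource when $\beta>(3-\sqrt5)/2\approx0.38$, and the less valuable one below this value.
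\end{remark}

\subsection{Regimes of Adaptivity}

The upper bounds come from two procedures. Their only inputs are $\cH$, the marginals, the budgets and a confidence level $\delta\in(0,1)$.

\begin{theorem}[Finite star number]\label{thm:star}
Let $\s<\infty$. For any sources and any fixed nonempty $G\subseteq[N]$, the output of Procedure~1 satisfies, with probability at least $1-\delta$,
\[
\min_{t\in G}\E_{P_t}(\hat h)\le\bigg(\frac{C\,\s\,d\,\log^6(\s m_G/\delta)}{m_G}\bigg)^{\kappa}.
\]
\end{theorem}

\begin{theorem}[All VC classes]\label{thm:design}
For any sources satisfying the Tsybakov condition and any fixed nonempty $G\subseteq[N]$, the output of Procedure~2 satisfies, with probability at least $1-\delta$,
\[
\min_{t\in G}\E_{P_t}(\hat h)\le\bigg(\frac{C\,d\,\log^{11}(\nn/\delta)}{m_G}\bigg)^{\min\{\kappa,1\}}.
\]
\end{theorem}

These bounds pass to the target through
\begin{equation}\label{eq:transfer}
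\E_\D(\hat h)\le C_\rho\Big(\min_{t\in G}\E_{P_t}(\hat h)\Big)^{1/\max_{t\in G}\rho_t}.
\end{equation}
The procedures do not know $G$, so we may take the best $G$ for the target at hand. In particular, when $\beta\ge1/2$ or $M\ge K$, they attain the rates of Theorems~\ref{thm:minimax} and~\ref{thm:threshold} without knowing the groups, the exponents or $\beta$.

Procedure~1 pools sources that give similar mass to the current disagreement region. A pool with a large budget soon shrinks that region, whether or not its members are relevant. So the procedure spends only a small fraction of a pool's labels until progress stalls. A stall certifies that the pool is small, which limits how far its relevant members can be diluted.

Procedure~2 rests on a different fact. For $\beta\ge1/2$, the function $1/g$ is integrable up to a logarithm. If points were queried with density proportional to $1/g$, the variance of an importance-weighted excess loss would be of the order of its mean. That is the situation $\beta=1$, in which pooling works. The learner does not know $g$, but it can minimize the variance over all query densities, and $1/g$ bounds the minimum.

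For $\beta<1/2$, both procedures use one more observation. Every pair of classifiers ranks the sources by a variance that can be computed from the marginals. These rankings need not agree with the ranking by relevance. But there are few enough of them to try them all, and they suffice to reach the $\ell_q$ rate.

\subsection{Impossibility of Adaptivity in Weaker Settings}

Call a learner \textbf{passive} if it knows the source marginals but receives $n_t$ i.i.d.\ labeled points from each source $t$.

\begin{theorem}[Weaker settings]\label{thm:limits}
\leavevmode
\begin{enumerate}
\item[(a)] For every VC class there is a passive learner such that, for any fixed nonempty $G$, with probability at least $1-\delta$,
\[
\min_{t\in G}\E_{P_t}(\hat h)\le C\bigg(\frac{d\log\nn+\log(1/\delta)}{\|n_G\|_1}\bigg)^{\beta}.
\]
\item[(b)] Let $K\ge10$. There is $N\le CK^{2-\beta}$ such that, for every $\cH$ and every passive learner with one label from each of $N$ sources, some instance has at least $K$ sources equal to $\D$, and yet $\E_\D(\hat h)\ge cK^{-\beta}$ with probability at least $1/4$. The instance satisfies the Tsybakov condition.
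\item[(c)] For the class of singletons on $\mathbb N$, the lower bound in (b) holds for every active learner, with instances that satisfy the Bernstein class condition.
\end{enumerate}
\end{theorem}

Empirical risk minimization on the relevant sources has exponent $1/(2-\beta)>\beta$. So (b) and (c) rule out adaptation at every $\beta\in(0,1)$.

\begin{remark}[What is left open]
We do not prove that Theorem~\ref{thm:design} is optimal when $\s=\infty$, $\beta>1/2$, and the relevant sources have unequal exponents. We have not optimized the logarithms, and we do not bound the running time or the amount of unlabeled data needed.
\end{remark}

\section{Lower Bound Analysis}\label{sec:lower}

In all constructions, a query at a point of mass zero is answered by a fair coin.

Since $|\cH|\ge3$, there are points $x_0,x_1$ and $h_+,h_-\in\cH$ with $h_+(x_0)=h_-(x_0)$ and $h_\pm(x_1)=\pm1$. For $p\le1/2$, $\gamma\in[0,1]$ and $\sigma=\pm1$, define $P[p,\gamma,\sigma]$ as follows. It has mass $1-p$ at $x_0$, with the noiseless label $h_\sigma(x_0)$. It has mass $p$ at $x_1$, with $\EE[Y\mid x_1]=\sigma\gamma$.

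A classifier that errs at $x_0$ has excess risk at least $1/2$, and one that errs only at $x_1$ has excess risk $p\gamma$. As $C_\beta,C_\rho\ge2$, this gives two facts.
\begin{itemize}
\item $P[p,\gamma,\sigma]$ satisfies the Tsybakov condition if $p\le(p\gamma)^\beta$.
\item It has transfer exponent $\rho\ge1$ to $P[p',\gamma',\sigma]$ if $p\gamma\ge(p'\gamma')^\rho$.
\end{itemize}

\begin{theorem}\label{thm:lower}
Let $\bar n=\sum_kn_{(k)}$, and let $m_k$ be as in Theorem~\ref{thm:minimax}. For every $\cH$, even under the Tsybakov condition and with the target marginal known,
\[
\cR(M)\ge c\,(\log\bar n)^{-\kappa}\min_km_k^{-\kappa/\rho_{(k)}}.
\]
\end{theorem}

\begin{proof}
Let $\zeta=c_0/\log\bar n$ and $\epsilon=\zeta^\kappa\min_km_k^{-\kappa/\rho_{(k)}}$. The constant $c_0\le1$ will be small, and in particular $\epsilon^\beta\le1/2$. Put
\[
e_k=\epsilon^{\rho_{(k)}},\qquad z_k=n_{(k)}e_k^{2-2\beta}\le\zeta\,n_{(k)}/m_k\le1 .
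\]
Let $M_k=1$ if $\beta\ge1/2$, and $M_k=\min\{M,\lfloor z_k^{-q}\rfloor\}$ otherwise. In both cases $M_k^{2\beta}z_k\le1$. Define
\[
p_k=(e_k/M_k)^\beta,\qquad\gamma_k=(e_k/M_k)^{1-\beta},\qquad y_k=n_{(k)}M_k\gamma_k^2=M_k^{2\beta-1}z_k .
\]
Then $n_{(k)}(M_k\gamma_k)^2=M_ky_k\le1$, so $M_k\gamma_k\le1$.

\emph{Construction.} The target is $P[\epsilon^\beta,\epsilon^{1-\beta},\sigma]$. Independently in each group $k$, choose $t_k$ uniformly among the first $M_k$ sources. Source $t_k$ is $P[p_k,M_k\gamma_k,\sigma]$. The others among the first $M_k$ are $P[p_k,\gamma_k,\sigma]$, and the rest are $P[0,0,\sigma]$. All of these satisfy the Tsybakov condition. Source $t_k$ has exponent $\rho_{(k)}$, because $p_kM_k\gamma_k=e_k$. No marginal depends on $\sigma$ or on the $t_k$.

\emph{Indistinguishability.} Any active learner can be simulated from $n_t$ labels at $x_1$ from each source $t$. Let $\QQ_\sigma$ be the law of these labels, averaged over the $t_k$, and let $\QQ_0$ be the law of fair coins. Let $(t'_k)$ be an independent copy of $(t_k)$, and let $\sigma g_t$ and $\sigma g'_t$ be the resulting mean labels of source $t$. Then
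\[
1+\chi^2(\QQ_\sigma\|\QQ_0)=\prod_k\EE\prod_{t\in\text{group }k}(1+g_tg'_t)^{n_{(k)}}.
\]
Within group $k$ we have $n_{(k)}\sum_tg_tg'_t\le3y_k+M_ky_k\ind{t_k=t'_k}$. Since $M_ky_k\le1$, the $k$th factor is at most
\[
\exp(3y_k)\Big(1+\frac{\exp(M_ky_k)-1}{M_k}\Big)\le\exp(5y_k).
\]
The choice of $M_k$ gives $y_k\le M^{1/q-1}z_k+2z_k^q$. Indeed, for $\beta<1/2$, either $M_k=M$ or $M_k\ge z_k^{-q}/2$. For numbers $u_k\ge1$, one has $\sum_ku_k/(u_1+\dots+u_k)\le1+\ln\sum_ku_k$. Hence
\[
\sum_ky_k\le\zeta\sum_k\bigg(\frac{n_{(k)}}{\sum_{i\le k}n_{(i)}}+\frac{2n_{(k)}^q}{\sum_{i\le k}n_{(i)}^q}\bigg)\le6q\,\zeta\log\bar n=6qc_0 .
\]
For small $c_0$ we get $\chi^2(\QQ_\sigma\|\QQ_0)\le1/9$, so $\QQ_+$ and $\QQ_-$ are within total variation distance $1/3$. For uniform $\sigma$, every learner therefore has $\hat h(x_1)\ne\sigma$ with probability at least $1/3$. On that event $\E_\D(\hat h)\ge\epsilon$.
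\end{proof}

For infinite star number we also need a variant of a standard noiseless bound \cite{Das05,HY15}.

\begin{proposition}\label{prop:infinite}
In the setting of Theorem~\ref{thm:threshold}, if $\s=\infty$, then $\cR(M)\ge c\,(nK)^{-1/\rho}$.
\end{proposition}

\begin{proof}
Let $r=4nK$ and $\epsilon=(2r)^{-1/\rho}$. Take points $x_0,\dots,x_r$ and $h_0,\dots,h_r\in\cH$ such that, on these points, $h_i$ differs from $h_0$ exactly at $x_i$, for $1\le i\le r$. Draw distinct $i,j\in[r]$ uniformly, and label all tasks by $h_i$ without noise.

The first source of each group has mass $1/2$ at $x_0$ and $1/(2r)$ at each other point. The other sources are concentrated at $x_0$. The target has mass $\epsilon/2$ at each of $x_i,x_j$, and the rest at $x_0$. The first source of each group then has exponent $\rho$.

Run the learner on the labels of $h_0$. At these $K$ sources it queries at most $nK$ points, so with probability at least $1/2$ it misses both $x_i$ and $x_j$. The true run is then identical. Its output is correct at both points only if it differs from $h_0$ at $x_i$ but not at $x_j$. By symmetry, this has conditional probability at most $1/2$. So $\E_\D(\hat h)\ge\epsilon/2$ with probability at least $1/4$.
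\end{proof}

\section{Upper Bound Analysis}\label{sec:upper}

\subsection{An Elimination Step}

The step takes the following inputs:
\begin{itemize}
\item a version space $V\subseteq\cH$, a sampling rate $f\in(0,1]$ and a confidence level $\delta$;
\item a set $B$ of sources with remaining budgets $b_t\ge1$, and an integer $T\ge\sum_{t\in B}b_t$;
\item a \textbf{design}, that is, functions $w_t:\X\to\cU$ with $\int_{\DIS(V)}w_t^{-1}\,dP_t\le1$. Here $\cU\subset(0,\infty)$ is a finite set with maximum $\bar u$.
\end{itemize}
For $h,h'\in V$ and $I\subseteq B$, define
\[
v_t(h,h')=\int_{\{h\ne h'\}}w_t\,dP_t,\qquad
W_I(h,h')=\sum_{t\in I}b_tv_t(h,h'),\qquad
S_I(h,h')=\sum_{t\in I}b_t\,\E_{P_t}(h;h').
\]
The learner knows $v_t$ and $W_I$. It will estimate $S_I$ for each $I$ in the following family.

\begin{lemma}[Few rankings]\label{lem:family}
There is a family $\cI$ of subsets of $B$, determined by the inputs and the marginals, with the following properties. It contains $B$ and all singletons, and $\ln|\cI|=O(d\log T)$. For all $h,h'\in V$ and $\theta\ge(\bar u/(2T))^2$, some $I\in\cI$ satisfies
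\begin{equation}\label{eq:sandwich}
\{t\in B:v_t(h,h')\ge3\theta\}\subseteq I\subseteq\{t\in B:v_t(h,h')\ge2\theta\}.
\end{equation}
\end{lemma}

\begin{proof}
The measure $w_t\,dP_t$ on $\DIS(V)$ has mass at most $\bar u^2$, since $w_t\le\bar u^2/w_t$. The sets $\{h\ne h'\}$ form a class of VC dimension $O(d)$. By uniform convergence for VC classes \cite{VW96}, there is a measure on $O(dT^4)$ points whose values $\tilde v_t(h,h')$ on these sets satisfy $|\tilde v_t-v_t|\le\bar u^2/(8T^2)$.

There are $O(dT^5)$ points in all. By Sauer's lemma, the vector $(\tilde v_t(h,h'))_{t\in B}$ takes $\exp(O(d\log T))$ values, and each has at most $T+1$ superlevel sets. Let $\cI$ consist of these sets, $B$ and the singletons. The set $\{t:\tilde v_t(h,h')\ge5\theta/2\}$ satisfies \eqref{eq:sandwich}.
\end{proof}

\paragraph{Sampling.} Each of the $b_t$ labels of each source $t\in B$ is \emph{selected} independently with probability $f$. For a selected label, draw $X$ from the subprobability measure $w_t^{-1}dP_t$ on $\DIS(V)$, and query $(t,X)$. With the remaining probability, discard the label. In both cases the label is deducted from the budget.

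We use the following form of \cite[Lemma~1]{HK22}. There is a universal $C_0\ge1$ such that, for $m$ independent labeled points, not necessarily identically distributed, the following holds with probability at least $1-\delta$. For all $h,h'\in\cH$, the difference between their numbers of mistakes is within
\begin{equation}\label{eq:bernstein}
C_0\big(\sqrt{\mu L}+L\big),\qquad L=d\log m+\log(1/\delta),
\end{equation}
of its mean, where $\mu$ is the expected number of points on which $h$ and $h'$ disagree.

\begin{lemma}[Elimination]\label{lem:step}
For a universal constant $C_1\ge1$, put
\[
\Lambda=C_1|\cU|\big(d\log T+\log(|\cU|/\delta)\big)/f .
\]
From the answers one can compute a nonempty $V'\subseteq V$ with the following property. If $\hs\in V$, then with probability at least $1-\delta$ we have $\hs\in V'$ and
\begin{equation}\label{eq:step}
S_I(h,\hs)^2\le\Lambda\,W_I(h,\hs)\qquad\text{for all }h\in V',\ I\in\cI .
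\end{equation}
\end{lemma}

\begin{proof}
For $I\in\cI$ and $u\in\cU$, consider the queries with $t\in I$ and $w_t(X)=u$. Let $\hat S_{I,u}(h,h')$ be the number of mistakes of $h$ on them, minus that of $h'$. The expected number of these queries on which $h$ and $h'$ disagree is the known quantity
\[
\mu_{I,u}(h,h')=\frac fu\sum_{t\in I}b_tP_t(h\ne h',\,w_t=u).
\]
For $h,h'\in V$ we have $S_I=\sum_u(u/f)\,\EE\hat S_{I,u}$ and $W_I=\sum_u(u^2/f)\,\mu_{I,u}$.

Represent each label that yields no such query by a dummy point on which all classifiers agree. This gives at most $T$ independent points. Apply \eqref{eq:bernstein} with a union bound over $(I,u)$, and let $L=d\log T+\log(|\cI||\cU|/\delta)$. With probability at least $1-\delta$, for all $I,u,h,h'$,
\[
\big|\hat S_{I,u}\ind{\mu_{I,u}\ge L}-\EE\hat S_{I,u}\big|\le2C_0\sqrt{L\mu_{I,u}} .
\]
When $\mu_{I,u}<L$, this holds simply because $|\EE\hat S_{I,u}|\le\mu_{I,u}$.

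Put $\hat S_I=\sum_u(u/f)\hat S_{I,u}\ind{\mu_{I,u}\ge L}$. By Cauchy--Schwarz and Lemma~\ref{lem:family}, for $C_1$ large enough,
\[
|\hat S_I-S_I|\le2C_0\sqrt{L|\cU|W_I/f}\le\tfrac12\sqrt{\Lambda W_I}.
\]
Let $V'$ consist of those $h\in V$ with $\hat S_I(h,h')\le\frac12\sqrt{\Lambda W_I(h,h')}$ for all $h'\in V$ and $I\in\cI$. If there are none, let $V'=V$. As $\hs$ is optimal for every source, $S_I(\hs,h')\le0$, so $\hs$ passes the test. Taking $h'=\hs$ gives \eqref{eq:step}.
\end{proof}

We say that the step \emph{succeeds} when this conclusion holds. For a given $h$, write $e_t=\E_{P_t}(h)$ and $p_t=P_t(h\ne\hs)$, so that $0\le e_t\le p_t$. In statements about a step, $b_t$ is the budget at its start.

\begin{lemma}[Constant designs]\label{lem:constant}
Suppose a step with $\cU=\{\Delta\}$, $\Delta\le1$ and $T=\sum_{t\in B}b_t$ succeeds. Put $\lambda=\Delta\Lambda$. Let $h\in V'$, and let $\bar e,\bar p$ be the averages of $e_t,p_t$ with weights $b_t/T$. Then:
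\begin{enumerate}
\item[(i)] $\bar e\le C(\lambda/T)^{1/(2-\beta)}$ and $\bar p\le C(\lambda/T)^{\beta/(2-\beta)}$;
\item[(ii)] $b_te_t^2\le\lambda p_t$ for all $t\in B$;
\item[(iii)] $F(\tau):=\sum_{t\in B:\,p_t\ge\tau}b_te_t\le C\lambda\tau^{-a}$ for all $\tau>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Here $v_t(h,\hs)=\Delta p_t$. For $I=B$, \eqref{eq:step} reads $T\bar e^2\le\lambda\bar p$. The Bernstein class condition and Jensen's inequality give $\bar p\le C_\beta\bar e^\beta$, and (i) follows. Part (ii) is \eqref{eq:step} for $I=\{t\}$.

For (iii), first let $\tau\ge\Delta/T$, and take $I$ from \eqref{eq:sandwich} with $\theta=\Delta\tau/3$. Then $F(\tau)\le S_I$. On $I$ we have $p_t\ge2\tau/3$, so $e_t\ge(p_t/C_\beta)^{1+a}\ge c\,\tau^ap_t$. Thus \eqref{eq:step} gives $S_I^2\le C\lambda\tau^{-a}S_I$, as required. For $\tau<\Delta/T$, use $F(\tau)\le F(\Delta/T)+\Delta$ and $\Delta\le\lambda\le\lambda\tau^{-a}$.
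\end{proof}

\subsection{Keeping Labels in Reserve}

A source with one label can be used only once, so we must check that early steps do not use up the relevant sources. In both procedures, each step with $f<1$ carries an index that determines $f$. No index is used by two such steps, and the rates of all indices sum to $1/2$.

Toss in advance an independent selection coin for every label and every index. A coin is inspected only at the step with its index, so Lemma~\ref{lem:step} applies conditionally on the past. Let $n'_t$ be the number of labels of source $t$ that none of their coins selects. Until source $t$ takes part in a step with $f=1$, its budget satisfies $b_t\ge n'_t$.

\begin{lemma}\label{lem:reserve}
Fix $G$. With probability at least $1-\exp(-m_G/16)$, the following holds for all $\epsilon,\Gamma\ge0$. If
\begin{equation}\label{eq:goal}
\|n'_G\|_q\,\epsilon^{2-2\beta}\le\Gamma
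\qquad\text{and, in case }\beta<1/2,\qquad
\|n'_G\|_1\,\epsilon\le\Gamma^\kappa\nn^{1-\kappa},
\end{equation}
then $\epsilon\le(16\Gamma/m_G)^\kappa$.
\end{lemma}

\begin{proof}
Let $r=q$ if $m_G=\|n_G\|_q$, and $r=1$ otherwise. Put $\omega_t=(n_t/\|n_G\|_r)^{r-1}\le1$. By H\"older's inequality, $\|n'_G\|_r\ge\sum_{t\in G}\omega_tn'_t$. The right side is a sum, over labels, of independent variables in $[0,1]$. Its mean is at least $\|n_G\|_r/2\ge m_G/2$. By Chernoff's bound, $\|n'_G\|_r\ge\|n_G\|_r/4$ with the stated probability.

If $m_G=\|n_G\|_q$, the first inequality of \eqref{eq:goal} now gives the claim. Otherwise $\beta<1/2$ and $m_G=\|n_G\|_1^{2-2\beta}\nn^{2\beta-1}$. Raising the second inequality to the power $2-2\beta$ then gives $m_G\epsilon^{2-2\beta}\le16\Gamma$.
\end{proof}

\section{Adaptive Procedures}\label{sec:procedures}

Both procedures start from $V=\cH$ and $b_t=n_t$. They replace $V$ by $V'$ after each step, and finally return any $\hat h\in V$.

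\subsection{Classes of Finite Star Number}

For integers $i,j\ge0$, let $f_{ij}=1/\big(2(i+1)(i+2)(j+1)(j+2)\big)$. These rates sum to $1/2$.

\begin{quote}
\textbf{Procedure 1.} While some source has $b_t\ge1$ and $P_t(\DIS(V))>0$:
\begin{enumerate}
\item Let $j$ be the largest integer with $P_t(\DIS(V))\le2^{-j}$ for all $t$ such that $b_t\ge1$. Put $\Delta=2^{-j}$ and
\[
B=\{t:b_t\ge1,\ P_t(\DIS(V))>\Delta/2\},\qquad T=\sum_{t\in B}b_t,\qquad i=\lfloor\log_2T\rfloor .
\]
\item If the pair $(i,j)$ has not occurred before, set $f=f_{ij}$ (a \emph{probing} round). Otherwise set $f=1$ (a \emph{closing} round).
\item Run the elimination step on $B$ with $\cU=\{\Delta\}$, rate $f$ and confidence level $\delta f_{ij}/2$.
\end{enumerate}
\end{quote}

The level $j$ never decreases, and $T$ never increases while $j$ is fixed. So a closing round immediately follows the probing round with the same pair. It exhausts the budgets in $B$, and is therefore the last round at its level. A round that selects no label changes nothing and is followed by a closing round, so the procedure terminates. Each pair occurs at most twice, so all steps succeed with probability at least $1-\delta/2$. We work on this event.

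\begin{lemma}\label{lem:closing}
Let $\epsilon\in(0,1)$ and $\ell=\log(\s/(\epsilon\delta))$. There is $\Gamma_0=C\s d\ell^5$ such that every survivor $h$ of a closing round with $\Delta\ge\epsilon$ satisfies
\[
\big\|(b_te_t^{2-2\beta})_{t\in B}\big\|_q\le\Gamma_0,\qquad\sum_{t\in B}b_te_t\le\Gamma_0^\kappa T^{1-\kappa}.
\]
\end{lemma}

\begin{proof}
\emph{The pool is small.} Let $T_0,\Lambda_0,\lambda_0$ refer to the preceding probing round, and let $V$ be its output. Then $T\le T_0<2T$ and $\lambda\le\lambda_0$. Let $\bar P$ be the mixture of that round's sources, weighted by their budgets. The sources in $B$ carry at least half of its weight, and each gives $\DIS(V)$ mass more than $\Delta/2$. By \eqref{eq:star} and Lemma~\ref{lem:constant}(i),
\[
\Delta/4\le\bar P(\DIS(V))\le C\s(\lambda_0/T_0)^{\beta/(2-\beta)}.
\]
With $\tau_0=\Delta/\s$, this yields
\begin{equation}\label{eq:small}
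T\le C\lambda_0\tau_0^{-(2-\beta)/\beta}.
\end{equation}
Since $j+1\le3\ell$, we have $\Lambda_0\le Cd(i+\ell)^5$. As $d\le\s$, \eqref{eq:small} gives $2^i\le C(i+\ell)^5\exp((1+2/\beta)\ell)$. Hence $i\le C\ell$, and
\[
\lambda_0/\tau_0=\s\Lambda_0\le C\s d\ell^5 .
\]

\emph{The pooled bound.} Apply Lemma~\ref{lem:constant}(i) to the closing round, and insert \eqref{eq:small}. This gives
\begin{equation}\label{eq:pooled}
T\bar e^{\,2-2\beta}\le C\lambda_0/\tau_0,\qquad T\bar e\le C\lambda_0\tau_0^{-a}.
\end{equation}
The first inequality implies the second claim of the lemma. For $\beta\ge1/2$ it also implies the first claim, because $x\mapsto x^{2-2\beta}$ is then concave.

\emph{The case $\beta<1/2$.} We have $(b_te_t^{2-2\beta})^q=b_te_t(b_te_t^2)^{q-1}$. Use Lemma~\ref{lem:constant}(ii), and split the sources according to $p_t$:
\begin{align*}
\sum_{t\in B}(b_te_t^{2-2\beta})^q
&\le\lambda_0^{q-1}\sum_{t\in B}b_te_tp_t^{q-1}\\
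&\le\lambda_0^{q-1}\Big(\tau_0^{q-1}T\bar e+\sum_{r\ge0}(2^{r+1}\tau_0)^{q-1}F(2^r\tau_0)\Big)\le C(\lambda_0/\tau_0)^q .
\end{align*}
The last step uses \eqref{eq:pooled}, Lemma~\ref{lem:constant}(iii) and $q-1-a=-q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:star}]
Let $\epsilon$ be the claimed bound, with a large constant $C'$ in place of $C$. We may assume $\epsilon<1$. Then $m_G\ge16\ln(2/\delta)$, so the event of Lemma~\ref{lem:reserve} has probability at least $1-\delta/2$. Assume that it holds.

Suppose that $\E_{P_t}(\hat h)>\epsilon$ for all $t\in G$. Both $\hat h$ and $\hs$ lie in every version space, so $P_t(\DIS(V))>\epsilon$ at all times for $t\in G$. The procedure therefore ends with $b_t=0$ on $G$. It follows that each $t\in G$ with $n'_t\ge1$ takes part in a closing round, with $\Delta>\epsilon$ and $b_t\ge n'_t$.

There are at most $3\ell$ such rounds, and their values of $T$ sum to at most $\nn$. Sum the bounds of Lemma~\ref{lem:closing} over these rounds. For $\beta<1/2$, H\"older's inequality gives $\sum T^{1-\kappa}\le(3\ell)^\kappa\nn^{1-\kappa}$. We obtain \eqref{eq:goal} with $\Gamma=3\ell\Gamma_0$, and hence $\epsilon\le(C\s d\ell^6/m_G)^\kappa$. But $\epsilon\ge m_G^{-\kappa}$, so $\ell\le(1+\kappa)\log(\s m_G/\delta)$. For $C'$ large enough, this contradicts the definition of $\epsilon$.
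\end{proof}

\subsection{General VC Classes under Tsybakov Noise}

Let $T$ be the least power of two with $T\ge\max\{\nn,2\}$. Put
\[
\ell=\log_2(2T),\qquad J=\lceil\log_2\ell\rceil,\qquad f=\frac1{2\ell(J+1)},\qquad\cU=\Big\{\frac1T,\frac2T,\frac4T,\dots,1,2\Big\}.
\]
Call a design \emph{admissible} if each $w_t$ takes values in $\cU$ and $\int_\X w_t^{-1}dP_t\le1$. An example is $w_t\equiv1$. We write $v_t^w$ to show the dependence on the design. The $\ell$ elements of $\cU\setminus\{2\}$ are called \emph{scales}.

\begin{quote}
\textbf{Procedure 2.} For each scale $\tau$, and for $i=0,\dots,J$:
\begin{enumerate}
\item Put $B=\{t:b_t\ge1\}$ and $\theta_i=24^i\tau^2$. Choose an admissible design that minimizes, to within an additive $1$,
\[
\Phi_i(w)=\sup_{h,h'\in V}\ \sum_{t\in B}b_t\big(v^w_t(h,h')-\theta_i\big)_+ .
\]
\item Run the elimination step on $B$ with this design, rate $f$ and confidence level $\delta f$.
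\end{enumerate}
\end{quote}

All steps have the same value $\Lambda\le Cd\log^4(\nn/\delta)$. They all succeed with probability at least $1-\delta/2$, and we work on this event. The Tsybakov condition for $\beta>1/2$ implies it for $\beta=1/2$, and the bound of Theorem~\ref{thm:design} is the same in both cases. So we assume $\beta\le1/2$, that is, $a\ge1$.

The next lemma provides a good design for each source. It depends on the unknown noise and is used only in the analysis.

\begin{lemma}\label{lem:comparator}
For a large enough $C_2=C_2(\beta,C_\beta)\ge1$, the following holds. Let $\tau$ be a scale and $Z=(C_2\ell)^a\tau^{1-a}$. For each source $t$ there is a function $w^\circ_t\ge\tau$, whose values are powers of two, such that
\[
\int\frac{dP_t}{w^\circ_t}\le1,\qquad
\int_{\{h\ne\hs\}}w^\circ_t\,dP_t\le2Z\,\E_{P_t}(h)+\tau^2\quad\text{for all }h .
\]
\end{lemma}

\begin{proof}
Let $g$ be the margin function of $P_t$, and put $\gamma=\tau/Z=(\tau/(C_2\ell))^a$. Let $w^\circ_t$ be $Z\max\{g,\gamma\}$, rounded up to a power of two. By \eqref{eq:margin} and $a\ge1$,
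\[
\int\frac{dP_t}{\max\{g,\gamma\}}=1+\int_\gamma^1P_t(g\le u)\frac{du}{u^2}\le1+C\gamma^{1/a-1}\ln\frac1\gamma .
\]
Divide by $Z\ge C_2$, and use $\ln(1/\gamma)\le a(\ln C_2+2\ell)$. For large $C_2$ this gives
\[
\int\frac{dP_t}{w^\circ_t}\le\frac1{C_2}+\frac{Ca(\ln C_2+2\ell)}{C_2\ell}\le1 .
\]
Finally, $w^\circ_t\le2Zg+2\tau\ind{g\le\gamma}$ and $P_t(g\le\gamma)\le C\tau/(C_2\ell)\le\tau/2$. This gives the second bound.
\end{proof}

\begin{lemma}\label{lem:scale}
Let $\Gamma_1=72\ell^5\Lambda$ and $e_t=\E_{P_t}(\hat h)$. For every scale $\tau$,
\begin{align}
\sum_{t:\ n'_te_t^2>\Gamma_1\tau^2}n'_te_t&\le C\ell^a\Gamma_1\tau^{1-a},\label{eq:tail}\\
\sum_tn'_te_t&\le C\ell^a\Gamma_1\tau^{1-a}+\tau\sqrt{\Gamma_1\nn}.\label{eq:total}
\end{align}
\end{lemma}

\begin{proof}
Fix $\tau$, and let $Z$ be as in Lemma~\ref{lem:comparator}. Let $w$ be the design of round $i$ at this scale, and put $U_i=\max\{1,\Phi_i(w)\}$. Since $v_t^w\le2$, we have $U_0\le2T$.

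\emph{One round.} Let $h$ survive round $i$, and take $I$ from \eqref{eq:sandwich} for $(h,\hs)$ and $\theta_i\ge T^{-2}$. On $I$ we have $v_t^w\le2(v_t^w-\theta_i)$, so $W_I(h,\hs)\le2U_i$. With \eqref{eq:step}, this gives
\begin{equation}\label{eq:round}
S_I(h,\hs)\le\sqrt{2\Lambda U_i},\qquad v_t^w(h,\hs)<3\theta_i\quad\text{for }t\in B\setminus I .
\end{equation}

\emph{The next design.} Define $w'_t=\min\{2,4w_t,4w^\circ_t\}$. This design is admissible, since $\int dP_t/w'_t\le\frac12+\frac14+\frac14$, and it does not depend on $h$. Off $I$ we have $v_t^{w'}(h,\hs)\le12\theta_i$. On $I$ we have $v_t^{w'}(h,\hs)\le8Z\E_{P_t}(h)+4\tau^2$. So every survivor satisfies
\[
\sum_{t\in B}b_t\big(v_t^{w'}(h,\hs)-12\theta_i\big)_+\le8Z\sqrt{2\Lambda U_i}.
\]
Each $v_t^{w'}$ obeys the triangle inequality, and budgets only decrease. Hence $\Phi_{i+1}(w')\le16Z\sqrt{2\Lambda U_i}$ for $i<J$, and so $U_{i+1}\le24Z\sqrt{\Lambda U_i}$. With $U^*=576Z^2\Lambda$, this reads $U_{i+1}/U^*\le(U_i/U^*)^{1/2}$. Therefore
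\[
U_J\le U^*(2T)^{2^{-J}}\le2U^* .
\]

\emph{The last round.} The output $\hat h$ survives round $J$, in which $b_t\ge n'_t$. Since $24^J\le24\ell^5$, we have $3\Lambda\theta_J\le\Gamma_1\tau^2$. Take $I$ as above for $\hat h$. For $t\in B\setminus I$, \eqref{eq:step} for the singleton $\{t\}$ gives $b_te_t^2\le\Lambda v_t^w(\hat h,\hs)\le\Gamma_1\tau^2$. So the sum in \eqref{eq:tail} is at most $S_I$, which is at most $48Z\Lambda$ by \eqref{eq:round}. For \eqref{eq:total}, apply \eqref{eq:step} to $B$, and use $W_B\le U_J+\theta_J\nn$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
By \eqref{eq:step} and $v_t\le2$, we have $n'_te_t^2\le2\Lambda\le\Gamma_1$ for all $t$. We bound
\[
\sum_t(n'_te_t^{2-2\beta})^q=\sum_tn'_te_t\,(n'_te_t^2)^{q-1}.
\]
For each scale $\tau$, consider the sources with $\Gamma_1\tau^2<n'_te_t^2\le4\Gamma_1\tau^2$. By \eqref{eq:tail} and $2(q-1)=a-1$, they contribute at most $C\ell^a\Gamma_1^q$. Any other source with $n'_t\ge1$ has $e_t\le\sqrt{\Gamma_1}/T$, and these sources together contribute at most $\Gamma_1^{q-1/2}$. There are $\ell$ scales and $1+a=2q$, so
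\[
\big\|(n'_te_t^{2-2\beta})_t\big\|_q\le C\ell^2\Gamma_1 .
\]

Next let $\tau^*=\ell(\Gamma_1/\nn)^{1/(2a)}\ge1/T$. If $\tau^*\le1$, apply \eqref{eq:total} at the scale in $[\tau^*,2\tau^*)$. If $\tau^*>1$, use $\sum_tn'_te_t\le\sqrt{2\Lambda\nn}$, which follows from \eqref{eq:step} for $I=B$. Since $\kappa=\frac12+\frac1{2a}$, in both cases
\[
\sum_tn'_te_t\le C\tau^*\sqrt{\Gamma_1\nn}=C\ell\,\Gamma_1^\kappa\nn^{1-\kappa}\le(C\ell^2\Gamma_1)^\kappa\nn^{1-\kappa}.
\]
Thus \eqref{eq:goal} holds with $\epsilon=\min_{t\in G}e_t$ and $\Gamma=C\ell^2\Gamma_1\le Cd\log^{11}(\nn/\delta)$. If $m_G\ge16\ln(2/\delta)$, Lemma~\ref{lem:reserve} completes the proof. Otherwise the claimed bound exceeds $1$.
\end{proof}

\subsection{Proof of the Minimax Rates}

\begin{proof}[Proof of Theorems~\ref{thm:minimax} and~\ref{thm:threshold}]
Fix $k$, and run a procedure on the first $k$ groups with $\delta=m_k^{-\kappa}/2$. Use Procedure~1 if $\s<\infty$, and Procedure~2 otherwise. Let $G$ contain one source with exponent $\rho_{(i)}$ from each group $i\le k$. The total budget of these groups is $M\|n_G\|_1$, so $m_G=m_k$.

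By \eqref{eq:transfer} and Theorems~\ref{thm:star} and~\ref{thm:design}, $\EE\,\E_\D(\hat h)$ is at most $m_k^{-\kappa'/\rho_{(k)}}$, up to constants and logarithms. For Procedure~1 these are logarithms of $m_k\le\bar n$, which is free of $M$. Choosing the best $k$ gives both upper bounds. Here we use that $\kappa'=\kappa$ in Theorem~\ref{thm:minimax}, and that $m_K=nK\min\{K,M\}^{1/q-1}$ in Theorem~\ref{thm:threshold}.

The lower bounds are Theorem~\ref{thm:lower} when $\kappa'=\kappa$, and Proposition~\ref{prop:infinite} when $\s=\infty$ and $\beta>1/2$.
\end{proof}

\section{Impossibility of Adaptivity in Weaker Settings}\label{sec:limits}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
(a) Run one elimination step on all sources, with $V=\cH$, $\cU=\{1\}$, $f=1$ and $T=\nn$, and return any survivor. This needs only i.i.d.\ labeled points. Let $\epsilon=\min_{t\in G}e_t$, and suppose $\epsilon>0$. Lemma~\ref{lem:constant}(iii) gives $\|n_G\|_1\epsilon\le F(\epsilon)\le C\Lambda\epsilon^{-a}$. As $1+a=1/\beta$, the claim follows.

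\emph{Construction for (b) and (c).} Let $p=c_0K^{-\beta}$ and $\gamma=p^a$, with $c_0$ small enough that $p,\gamma\le1/4$. Let $N=\lceil2K/\gamma\rceil\le3K/\gamma\le CK^{2-\beta}$. Independently, each source is a copy of a noiseless target with probability $\gamma$, and a \emph{decoy} with the same marginal otherwise. By Chernoff's bound, there are fewer than $K$ copies with probability at most $\exp(-K/4)\le1/12$. It therefore suffices to force excess risk $p/3$ with probability $1/3$ under this prior.

At the points where a decoy is noisy, its mean label will be $\gamma\hs(x)$. Each source gives only one label. So, given the past, a label at such a point has mean $\gamma'\hs(x)$, where $\gamma'=\gamma+(1-\gamma)\gamma\le2\gamma$. The Kullback--Leibler divergence between labels of means $\pm\gamma'$ is at most $12\gamma^2$.

(b) The target is $P[p,1,\sigma]$ and the decoy is $P[p,\gamma,\sigma]$, with $\sigma$ uniform. Both satisfy the Tsybakov condition. The divergence between the laws of the data under $\sigma=\pm1$ is at most
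\[
12Np\gamma^2\le36Kp^{1/\beta}=36c_0^{1/\beta}.
\]
For small $c_0$, Pinsker's inequality shows that $\hat h(x_1)\ne\sigma$ with probability at least $1/3$. The excess risk is then at least $p$.

(c) Let $h_i$ be positive exactly at $i\in\mathbb N$. All marginals are uniform on $[r]$, where $r=\lceil2/p\rceil$, and $\hs=h_i$ for a uniform $i\in[r]$. The decoy has mean label $\gamma\hs(x)$ on all of $[r]$. Every singleton $h$ has $P(h\ne\hs)\le2/r\le p$. Its excess risk on the decoy is therefore $\gamma P(h\ne\hs)\ge P(h\ne\hs)^{1/\beta}$, so the Bernstein class condition holds.

Let $\QQ_i$ be the law of the learner's transcript when $\hs=h_i$. Let $\QQ_0$ be its law when all labels on $[r]$ have mean $-\gamma'$. By the chain rule, $\mathrm{KL}(\QQ_0\|\QQ_i)$ is at most $12\gamma^2$ times the expected number of queries at $i$ under $\QQ_0$. Its average over $i$ is at most $12\gamma^2N/r\le18c_0^{1/\beta}$. By the inequalities of Pinsker and Jensen, for small $c_0$,
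\[
\frac1r\sum_{i=1}^r\QQ_i(\hat h=h_i)\le\frac1r+3c_0^{1/(2\beta)}\le\frac12 .
\]
Any output other than $\hs$ has target excess risk at least $1/r\ge p/3$.
\end{proof}

\end{document}
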